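# Collapsed Weights, Calibrated Posteriors: Sharp Small-Noise Sample Sizes for Reweighted Posterior Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-free flow filters estimate their velocity by importance sampling over $N$ candidate endpoints. Accurate observations make the weights collapse, and the FREESIA filter responds by replacing the observation-blind bridge proposal with a locally linearized one. We ask how large $N$ must be for each proposal as the noise level $\sigma$ tends to zero, and find that the expected ranking can be reversed. First, for $m$ nonlinear observations with a regular level set, the bridge flow with $N\to\infty$ is asymptotically calibrated if and only if $N\gg(\log 1/\sigma)^{m/2}$. Importance sampling alone needs order $\sigma^{-m}$ draws. At and below the threshold, the limit law is given by an explicit ODE that blows up in finite time. Second, the linearized proposal needs $\exp(c/\sigma^2)$ draws already for the observation $|x|$. With $\exp(o(\sigma^{-2}))$ draws, its weights are all equal and its mode masses converge to explicit wrong values. Finally, switching from the first proposal to the second at a prescribed time removes the dependence on $\sigma$: any $N\to\infty$ suffices.

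## 1 Introduction

The analysis step of a Bayesian filter conditions a forecast on new data. When the data are sparse and accurate, the posterior concentrates near a level set of the observation operator. This set may be curved, and for non-injective operators it may be disconnected. A calibrated filter must distribute its particles correctly along the set and give them the correct small spread across it.

Importance sampling performs poorly in this regime. Its sample size is governed by the divergence between target and proposal (Chatterjee and Diaconis, 2018), and for $m$ observations with noise level $\sigma$ it grows like $\sigma^{-m}$ (Agapiou et al., 2017; Sanz-Alonso and Wang, 2020). Laplace proposals repair this when the posterior concentrates at a single point (Schillings et al., 2020). Tempering (Del Moral et al., 2006) and constrained MCMC (Au et al., 2020) apply more widely. All these remedies work by avoiding degenerate weights.

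Flow-based samplers (Lipman et al., 2023) can instead use importance sampling inside an ODE solver, to estimate the velocity. Ding et al. (2023) bound the error of such a scheme when the density ratio is Lipschitz and bounded below. Feng et al. (2025) and Geyfman et al. (2026) develop Monte Carlo guidance that is consistent for a fixed likelihood. Dandapanthula and Boffi (2026) determine the finite-sample bias of a gradient-based estimator in Gaussian models and show that it can fail to select modes. Zhang (2026) studies time discretization at small noise. None of these works determines how the number of samples must grow as the likelihood sharpens.

The question is central to FREESIA (Ni et al., 2026). That filter has an exact sampler for the *bridge*, the forecast law of the endpoint given the current flow state. It sets this sampler aside because the likelihood may be concentrated. Instead it draws endpoints from a linearized Kalman update and corrects them by a likelihood ratio. For bounded nonlinear observations, the exponent of $N$ in its error bound is of order $\sigma^2$, so the bound becomes informative only when $\log N\gg\sigma^{-2}$. It is therefore open whether linearization helps in the regime for which it was introduced.

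Our main contributions are:

- We prove that the bridge proposal has the sharp threshold $N\asymp(\log1/\sigma)^{m/2}$, and we compute the limit law throughout the transition. Just above the threshold the flow is calibrated, although one sample carries almost all the weight at almost every step.
- We prove that the linearized proposal needs $\exp(c/\sigma^2)$ draws in the worst case. In an explicit example, the failure is invisible to the effective sample size.
- We give a switching rule under which an arbitrarily slowly growing $N$ suffices.

Section 2 defines calibration and Section 3 defines the flows. Section 4 states the results, Section 5 gives closed-form examples, and Section 6 concludes. Proofs are in Appendix A.

## 2 Problem Formulation

We consider one assimilation cycle in fixed dimensions $m\le d$. The forecast is the Gaussian-mixture surrogate of Ni et al. (2026). Their update commutes with linear changes of state variables, so we take the forecast covariance $\Sigma^f$ to be the identity:

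$$
p=\frac1M\sum_{j=1}^M\mathcal N(\mu_j,c_\gamma I_d),\qquad c_\gamma=1-\gamma^2\in(0,1].
$$

The observation is $h(X)$ plus $\mathcal N(0,\sigma^2R)$ noise, and its value $y$ is held fixed. The misfit, likelihood and posterior are

$$
F=R^{-1/2}(h-y),\qquad \ell=e^{-|F|^2/(2\sigma^2)},\qquad \pi_\sigma\propto \ell\,p .
$$

We assume a regular level set.

**(H1)** The map $F:\mathbb R^d\to\mathbb R^m$ is Lipschitz and has a zero. For some $\delta>0$, on $\{|F|<2\delta\}$ it is $C^2$ with bounded second derivative, and $A=DF\,DF^\top$ is uniformly positive definite.

The set $\{F=0\}$ need not be compact or connected. It carries the noise-free posterior

$$
\pi_0(dx)\propto p(x)\det A(x)^{-1/2}\,\mathcal H^{d-m}(dx),
$$

where $\mathcal H^{d-m}$ is Hausdorff measure. We call an output $\widehat X$ **calibrated** if, as $\sigma\to0$,

$$
\bigl(\widehat X,\ F(\widehat X)/\sigma\bigr)\ \Rightarrow\ \pi_0\otimes\mathcal N(0,I_m).\tag{2.1}
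$$

Exact samples from $\pi_\sigma$ satisfy (2.1), by Lemma 1. The same lemma shows that $N$ forecast draws contain one with $|F|\le\sigma$ with probability at most $CN\sigma^m$. Importance resampling from the forecast therefore needs $N\gtrsim\sigma^{-m}$.

## 3 Reweighted Posterior Flows

Fix a grid $0=t_0<\dots<t_T=1$ and draw $z_0\sim\mathcal N(0,I_d)$. Step $n$ draws $N$ independent endpoints $Z_i$, gives them normalized weights $w_{n,i}$, and sets

$$
\widehat\mu_n=\sum_{i=1}^N w_{n,i}Z_i,\qquad
z_{n+1}=z_n+(t_{n+1}-t_n)\frac{\widehat\mu_n-z_n}{1-t_n}.\tag{3.1}
$$

The output is $\widehat X=z_T$. In the variables $s=(1-t)/t$ and $x=z/t$, the update for $n\ge1$ reads

$$
x_{n+1}=x_n+\Delta_n\bar\xi_n,\qquad \Delta_n=s_n-s_{n+1},\qquad \bar\xi_n=(\widehat\mu_n-x_n)/s_n.\tag{3.2}
$$

Write $L=\log(1/\sigma)$. All limits are taken along sequences satisfying the following condition.

**(H2)** $\sigma\to0$, $N\to\infty$ and $\theta L\to0$, where $\theta=\max_n\dfrac{t_{n+1}-t_n}{1-t_n+\sigma}$.

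The *graded grid*, on which $1-t_n+\sigma$ is a geometric sequence, qualifies when $T\gg L^2$. The uniform grid qualifies when $T\gg L/\sigma$.

### 3.1 Three Endpoint Proposals

The **bridge flow** draws endpoints from

$$
Q_{t,z}(dx')\propto k_{t,z}(x')\,p(x')\,dx',\qquad k_{t,z}(x')=e^{-|z-tx'|^2/(2(1-t)^2)},
$$

and weights them by $\ell$. This law is a mixture of the Gaussians $\mathcal N(m_j,vI)$, where

$$
m_j=\frac{c_\gamma x+s^2\mu_j}{c_\gamma+s^2},\qquad v=\frac{c_\gamma s^2}{c_\gamma+s^2}.
$$

At $t=0$ these are read as $m_j=\mu_j$ and $v=c_\gamma$.

The **linearized flow** is FREESIA. Put $H_j=DF(m_j)$, using a bounded selection at points of nondifferentiability. Set $S_j=vH_jH_j^\top+\sigma^2I$ and $\Sigma_j=vI-v^2H_j^\top S_j^{-1}H_j$. Each draw selects a label $j$ and an independent $\zeta\sim\mathcal N(0,I_d)$. Its endpoint and unnormalized weight are

$$
Z=m_j-vH_j^\top S_j^{-1}F(m_j)+\Sigma_j^{1/2}\zeta,\qquad
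g=\exp\frac{|F(m_j)+H_j(Z-m_j)|^2-|F(Z)|^2}{2\sigma^2}.\tag{3.3}
$$

Our results hold for any law of the labels. They therefore cover both the full and the diagonal component evidence of Ni et al. (2026).

The **switched flow** takes bridge steps while $s_n>1/N$ and linearized steps afterwards.

### 3.2 Reweighting as a Random Tolerance

The usual expansions of self-normalized importance sampling fail once the weights collapse. We use an exact representation instead. For independent draws $Z_i\sim Q$ and weights $w_i\propto\ell(Z_i)$, define

$$
\widehat Q=\mathbb E\sum_iw_i\delta_{Z_i},\qquad P=\frac{\ell\,Q}{Q(\ell)} .
$$

**Proposition 1.** *For every $N\ge2$ and $\sigma>0$ there is a probability measure $\nu$ on $(0,\infty)$ such that*

$$
\widehat Q=\int Q\bigl(\,\cdot\,\big|\,|F|\le\rho\bigr)\,\nu(d\rho).
$$

*Moreover, $\widehat Q\le Q/Q(\ell)$ and $\|\widehat Q-P\|_{\rm TV}\le 1/(NQ(\ell))$.*

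On average, then, reweighting is rejection sampling with a random tolerance. Biau et al. (2015) use the analogous fact for nearest-neighbour approximate Bayesian computation. The proof is in Appendix A.1.

## 4 Theoretical Analysis

For $u\in\mathbb R^m$, define

$$
V_x(u)=c_m\,e^{|u|^2/m}\,\det A(x)^{1/m}\,A(x)^{-1}u,\qquad
c_m=\frac2m\,\Gamma\!\Bigl(1+\frac2m\Bigr)\Gamma\!\Bigl(1+\frac m2\Bigr)^{2/m}.
$$

Let $U_\tau(x,u)$ solve $\partial_\tau U=V_x(U)$ with $U_0=u$. If $u\ne0$, then $|U_\tau|$ increases strictly and blows up in finite time. From that time on, including $\tau=\infty$, we set $U_\tau=\infty$ in the one-point compactification of $\mathbb R^m$.

**Theorem 1 (bridge flow).** *Assume (H1) and (H2), and suppose that $N^{-2/m}\log(1/\sigma)\to\tau\in[0,\infty]$. Then*

$$
\bigl(\widehat X,\ F(\widehat X)/\sigma\bigr)\ \Rightarrow\ \bigl(X,\ U_\tau(X,G)\bigr),\qquad (X,G)\sim\pi_0\otimes\mathcal N(0,I_m).
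$$

*Consequently, under (H1) and (H2), the bridge flow is calibrated if and only if*

$$
N\big/(\log 1/\sigma)^{m/2}\to\infty .
$$

The mechanism is as follows. Late in the flow the bridge has width $s$, and the best of $N$ endpoints misses the level set by about $sN^{-1/m}$. The direction of the miss is nearly symmetric, so its mean is only of order $sN^{-2/m}$. This cancellation is familiar from mean-shift and nearest-neighbour methods (Fukunaga and Hostetler, 1975; Psaltis et al., 1994). The flow averages out the random part, and it neither damps nor amplifies the bias relative to $s$. Each of the $\log(1/\sigma)$ scales between $1$ and $\sigma$ therefore contributes order $N^{-2/m}$.

**Corollary 1.** *Assume (H1) and fix $\epsilon>0$. With $N=\lceil L^{m/2+\epsilon}\rceil$ and the graded grid with $T=\lceil L^{2+\epsilon}\rceil$, the bridge flow is calibrated, and*

$$
\frac1T\sum_{n<T}\max_i w_{n,i}\to1\quad\text{in probability}.
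$$

The linearized flow can show the opposite behaviour. Let $\Phi$ be the standard normal distribution function.

**Theorem 2 (linearized flow).** *Let $d=m=1$, $R=1$, $y>0$ and $\mu_-=\min_j\mu_j>0$. Assume (H2) and $\sigma^2\log(NT)\to0$.*

*(i) If $h(x)=x$ for $x>0$, then for every $\epsilon>0$, whatever $h$ is on the negative axis,*

$$
\liminf\mathbb P(|\widehat X-y|<\epsilon)\ge\Phi\bigl(2\sqrt{\mu_-y/c_\gamma}\bigr).
$$

*(ii) Let $p=\mathcal N(\mu,1)$ and $h(x)=|x|$, with the right derivative used at $0$. Then*

$$
\mathbb P(\widehat X<0)\to\Phi(-2\sqrt{\mu y})\ <\ \frac1{1+e^{2\mu y}}=\pi_0(\{-y\}).
$$

*With probability tending to one, every weight at every step equals $1/N$.*

Passing to subsequences, calibration in case (ii) requires $NT\ge e^{c/\sigma^2}$ for some $c>0$. Linearization causes this damage early, while the flow is choosing among the branches of the level set. The bridge accumulates its bias late. The two defects can therefore be avoided together.

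**Theorem 3 (switched flow).** *Under (H1) and (H2), the switched flow is calibrated. No relation between $N$ and $\sigma$ is required.*

Theorems 1 and 3 and Corollary 1 are proved in Appendices A.2–A.5. Theorem 2 is proved in Appendix A.6.

## 5 Examples

The observation operators tested by Ni et al. (2026) are $|x-0.4|$ and coordinatewise arctangents or their absolute values. All satisfy (H1) when each component of $y$ lies in the interior of the corresponding range. The numbers below are evaluations of the limit formulas.

### 5.1 One Observation: A Universal Transition

For $m=1$ we have $V_x(u)=\pi ue^{u^2}$, whatever the forecast, the operator and the state dimension. With $E_1(a)=\int_a^\infty e^{-b}b^{-1}db$, the solution satisfies

$$
E_1(U_\tau^2)=E_1(G^2)-2\pi\tau
$$

until the right side reaches zero. The limiting fraction of particles whose misfit is not $O(\sigma)$ is thus $\mathbb P\{E_1(G^2)\le2\pi\tau\}$. It equals one half at $\tau\approx0.1$, that is, at $N^2\approx10\log(1/\sigma)$.

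### 5.2 Two Branches: Wrong Mode Masses

In Theorem 2(ii), take $\mu=y=1/2$. The posterior gives the negative mode mass $0.378$. The linearized flow gives it $0.159$ and reports a perfect effective sample size. The bridge and switched flows both give $0.378$.

The kink is not the cause. In Theorem 2(i), choose a smooth $h$ satisfying (H1) for which $h=y$ has exactly one further solution, at $-1$. Then

$$
\pi_0(\{y\})=\frac{p(y)}{p(y)+p(-1)/|h'(-1)|}.
$$

This can be made arbitrarily small, while the linearized flow sends more than half of its particles to $y$.

## 6 Conclusion

At small noise, the weights of a posterior flow can misrepresent its accuracy in either direction. The bridge flow is calibrated with collapsed weights once $N\gg(\log1/\sigma)^{m/2}$, and this threshold is sharp. The linearized flow can remain wrong with uniform weights at every subexponential budget. Using the two proposals in succession frees $N$ from the noise level.

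These results concern weak convergence for one cycle, relative to the forecast surrogate, in fixed dimension and with $N\to\infty$. They do not describe experiments with hundreds of observations and five endpoints, where $N^{2/m}$ is close to one. Whether localized weights can replace $m$ by a local observation count is left open.

### AI use statement

This paper was written by an AI model. It reports no numerical experiments.

## References

Agapiou, S., Papaspiliopoulos, O., Sanz-Alonso, D., and Stuart, A. M. (2017). Importance sampling: intrinsic dimension and computational cost. *Statistical Science* 32.

Ambrosio, L., Gigli, N., and Savaré, G. (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser.

Au, K. X., Graham, M. M., and Thiery, A. H. (2020). Manifold lifting: scaling MCMC to the vanishing noise regime. arXiv:2003.03950.

Biau, G., Cérou, F., and Guyader, A. (2015). New insights into approximate Bayesian computation. *Ann. Inst. H. Poincaré Probab. Statist.* 51.

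Chatterjee, S., and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* 28.

Dandapanthula, S., and Boffi, N. M. (2026). Are we really tilting? The mechanics of reward guidance in flow and diffusion models. arXiv:2606.02884.

Del Moral, P., Doucet, A., and Jasra, A. (2006). Sequential Monte Carlo samplers. *J. R. Stat. Soc. B* 68.

Ding, Z., Jiao, Y., Lu, X., Yang, Z., and Yuan, C. (2023). Sampling via Föllmer flow. arXiv:2311.03660.

Feng, R., et al. (2025). On the guidance of flow matching. *ICML*.

Fukunaga, K., and Hostetler, L. (1975). The estimation of the gradient of a density function, with applications in pattern recognition. *IEEE Trans. Inform. Theory* 21.

Geyfman, D., Draxler, F., Groeneveld, J., Lee, H., Karaletsos, T., and Mandt, S. (2026). Calibrated test-time guidance for Bayesian inference. arXiv:2602.22428.

Lipman, Y., Chen, R. T. Q., Ben-Hamu, H., Nickel, M., and Le, M. (2023). Flow matching for generative modeling. *ICLR*.

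Ni, S., Zhang, Y., Qi, H., Guan, X., and Ju, L. (2026). FREESIA: covariance-aware posterior transport for expressive and scalable data assimilation. arXiv:2609.25085.

Psaltis, D., Snapp, R. R., and Venkatesh, S. S. (1994). On the finite sample performance of the nearest neighbor classifier. *IEEE Trans. Inform. Theory* 40.

Sanz-Alonso, D., and Wang, Z. (2020). Bayesian update with importance sampling: required sample size. arXiv:2009.10831.

Schillings, C., Sprungk, B., and Wacker, P. (2020). On the convergence of the Laplace approximation and noise-level-robustness of Laplace-based Monte Carlo methods for Bayesian inverse problems. *Numer. Math.* 145.

Zhang, S. (2026). Asymptotic preservation and uniform accuracy of diffusion and flow-matching samplers. arXiv:2607.04113.

## A Theoretical Derivations and Proofs

Constants $c,C>0$ may depend on $p$, $F$ and a localization radius $K$. They never depend on $N$, $\sigma$, $s$, $\rho$ or the grid. We write $Q(f;E)=\int_Ef\,dQ$, and $\phi$ denotes both the standard Gaussian law on $\mathbb R^d$ and its density.

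### A.1 Proof of Proposition 1

By exchangeability, $d\widehat Q/dQ=\varphi(\ell)$, where

$$
\varphi(a)=N\,\mathbb E\frac{a}{a+\sum_{i\ge2}\ell(Z_i)}.
$$

The function $\rho\mapsto\varphi(e^{-\rho^2/(2\sigma^2)})$ is continuous and decreases to zero. It is therefore the tail function of a finite atomless measure $\lambda$ on $(0,\infty)$. Fubini's theorem gives the representation with $\nu(d\rho)=Q(|F|\le\rho)\lambda(d\rho)$.

Since $0<\ell\le1$, Jensen's inequality lets us replace each $\ell(Z_i)$ by a Bernoulli variable with the same mean:

$$
\varphi(\ell)\le\varphi(1)\le N\,\mathbb E\frac1{1+\mathrm{Bin}(N-1,Q(\ell))}\le\frac1{Q(\ell)}.
$$

Jensen's inequality also gives

$$
\frac{d\widehat Q}{dP}\ge\frac{NQ(\ell)}{1+NQ(\ell)}\ge1-\frac1{NQ(\ell)},
$$

which implies the total-variation bound. ∎

### A.2 Geometry near the level set

Let $|F(x)|\le\delta$, and write $H=DF(x)$, $A=HH^\top$ and $a=F(x)/s$. Taylor's theorem for small $w$ and the Lipschitz property for large $w$ give

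$$
|F(x+w)-F(x)-Hw|\le C|w|^2\qquad(w\in\mathbb R^d).\tag{A.1}
$$

Choose a smooth cutoff $\chi$ that equals one on the unit ball and vanishes outside the ball of radius two. Define

$$
\Psi(\xi)=\xi+\chi(s\xi/\delta')\,H^\top A^{-1}\Bigl(\frac{F(x+s\xi)-F(x)}s-H\xi\Bigr).
$$

For a small constant $\delta'>0$, independent of $x$ and $s$,

$$
\|D\Psi(\xi)-I\|\le\min(Cs|\xi|,\tfrac14),\qquad
F(x+s\xi)/s=a+H\Psi(\xi)\ \text{ for }|\xi|\le\delta'/s.\tag{A.2}
$$

In particular, $\Psi$ is a bi-Lipschitz diffeomorphism of $\mathbb R^d$ that fixes $0$.

**Lemma 1.** *There is $s_0>0$ such that every ball $B$ of radius $s\le s_0$ satisfies*

$$
\mathrm{Leb}\bigl(B\cap\{|F|\le s\rho\}\bigr)\le Cs^d\min(1,\rho^m)\qquad(\rho>0).
$$

*Also, $p(|F|\le\rho)\asymp\min(1,\rho^m)$. The laws $\pi^\rho=p(\cdot\mid|F|\le\rho)$ have uniformly bounded moments of each order and converge weakly to $\pi_0$ as $\rho\to0$. Samples from $\pi_\sigma$ are calibrated.*

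*Proof.* Take $s_0=\min(1,\delta,\delta'/2)$. For the first claim we may assume that $\rho\le1$ and that the set contains a point $x$. In the coordinates $\xi$ centred at $x$, the map $\Psi$ sends the set into $\{|\xi|\le3,\ |a+H\xi|\le\rho\}$. This has volume at most $C\rho^m$, which proves the claim.

Summing over a lattice of balls of radius $s_0$ and using the Gaussian decay of $p$ gives

$$
\int_{|F|\le\rho}(1+|x|^k)\,p\le C_k\min(1,\rho^m).
$$

Let $f$ be continuous and compactly supported. By the coarea formula, the image of $fp$ under $F$ has, on $\{|r|<\delta\}$, the density

$$
J_f(r)=\int_{F=r}fp\,\det A^{-1/2}\,d\mathcal H^{d-m}.
$$

It is continuous by the implicit function theorem. Choosing $0\le f\le1$ positive at a zero of $F$ gives $p(|F|\le\rho)\ge c\min(1,\rho^m)$, and the moment bounds follow. The laws $\pi_\sigma$ are mixtures of the $\pi^\rho$, so they are tight as well. Continuity of $J_f$ at $0$ identifies both limits. ∎

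Under the bridge, the variable $\xi=(Z-x)/s$ has density proportional to $p(x+s\xi)\phi(\xi)$. In Lemmas 2 and 4, $Q$ denotes this law. Define the tubes

$$
\mathcal T_\rho=\{\xi:|F(x+s\xi)|\le s\rho\},\qquad \mathcal T^0_\rho=\{\xi:|a+H\xi|\le\rho\}.
$$

**Lemma 2.** *Let $|x|\le K$, $|F(x)|\le\delta$ and $s\le s_0$. For $f\in\{1,\xi,|\xi|^2\}$ and all $\rho>0$,*

$$
|Q(f;\mathcal T_\rho)-\phi(f;\mathcal T^0_\rho)|\le Cs\min(1,\rho^m).
$$

*Proof.* Each of the sets $\mathcal T_\rho$ and $\Psi^{-1}\mathcal T^0_\rho$ meets every unit ball in volume at most $C\min(1,\rho^m)$. Hence a function bounded by $Cse^{-|\xi|^2/4}$ has integral at most $Cs\min(1,\rho^m)$ over either set. We make three replacements, each with an error of this form.

1. Replace the density of $Q$ by $\phi$. They differ by at most $Cs(1+|\xi|)\phi$, because $p$ is Lipschitz and positive.
2. Replace $\mathcal T_\rho$ by $\Psi^{-1}\mathcal T^0_\rho$. By (A.2), they differ only where $|\xi|>\delta'/s$.
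3. Replace $f\phi$ by $((f\phi)\circ\Psi)\det D\Psi$, using (A.2) and the mean value theorem.

The resulting integral is $\phi(f;\mathcal T^0_\rho)$. ∎

### A.3 The early flow

On $\{|F|\le\delta\}$, the matrix $A$ is Lipschitz, with eigenvalues in a compact subinterval of $(0,\infty)$. Extend it to $\mathbb R^d$ with the same properties, and define the *standardized misfit*

$$
u_n=\bigl(s_n^2A(x_n)+\sigma^2I\bigr)^{-1/2}F(x_n).
$$

Thus $(x_T,u_T)=(\widehat X,F(\widehat X)/\sigma)$.

**Lemma 3.** *For the bridge and switched flows there are levels $s_*\to0$ with $s_*\ge1/N$ such that, at the first index $n_*$ with $s_{n_*}\le s_*$,*

$$
(x_{n_*},u_{n_*})\Rightarrow\pi_0\otimes\mathcal N(0,I_m).
$$

*Proof.* Fix $\bar t<1$, and consider $t\le\bar t$ and $|z|\le K$. For large $N$, both flows use the bridge on this range. The functions $k=k_{t,z}$ are uniformly bounded, uniformly Lipschitz, and uniformly positive on compact sets.

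We have $Q_{t,z}(\cdot\mid|F|\le\rho)\propto k\pi^\rho$. By Lemma 1, these laws have uniformly bounded second moments. As $\rho\to0$, their means converge uniformly to

$$
\mu^0(t,z)=\frac{\int x'k\,d\pi_0}{\int k\,d\pi_0}.
$$

We next show that the tolerance in Proposition 1 tends to zero. Fix a small $\rho>0$. With probability tending to one, at least $c_\rho N$ endpoints have $|F|\le\rho/2$. On that event, the endpoints with $|F|>\rho$ have total weight at most $c_\rho^{-1}e^{-3\rho^2/(8\sigma^2)}$. Therefore

$$
\nu([2\rho,\infty))\,Q_{t,z}(\rho<|F|\le2\rho)\le\widehat Q(|F|>\rho)\to0.
$$

The second factor on the left is bounded below, so $\nu([2\rho,\infty))\to0$ uniformly. It follows that $\mathbb E|\widehat\mu|^2\le C$ and that $\mathbb E\widehat\mu\to\mu^0(t,z)$ uniformly.

Let $X\sim\pi_0$ and $Z_0\sim\phi$ be independent, and put $Z_t=(1-t)Z_0+tX$. The laws of $Z_t$ solve the continuity equation with the smooth field

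$$
v^0(t,z)=\frac{\mu^0(t,z)-z}{1-t}=\mathbb E[X-Z_0\mid Z_t=z].
$$

We use Proposition 8.1.8 of Ambrosio et al. (2008). It applies to a weakly continuous solution of the continuity equation whose field is locally bounded, locally Lipschitz in space, and integrable against the solution. It states that the characteristics exist globally for almost every initial point and transport the initial law to the solution. Integrability holds here because $\mathbb E|X-Z_0|<\infty$.

Stop (3.1) when $|z_n|>K$. Its martingale part has variance $O(\theta)$, and its drift converges uniformly to $v^0$. Doob's and Grönwall's inequalities, followed by $K\to\infty$, show that it converges in probability to the characteristic through $z_0$, uniformly on $[0,\bar t]$. Dandapanthula and Boffi (2026) use the same standard averaging step.

At the first index with $s_n\le s$, for fixed $s>0$, we conclude that

$$
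(x_n,u_n)\Rightarrow\Bigl(X+sZ_0,\ s^{-1}A(X+sZ_0)^{-1/2}F(X+sZ_0)\Bigr).
$$

As $s\to0$, the right side tends to $(X,A(X)^{-1/2}DF(X)Z_0)$, whose law is $\pi_0\otimes\mathcal N(0,I_m)$. A diagonal argument supplies $s_*$. ∎

### A.4 One late step

Call a step $n\ge n_*$ *regular* if $|x_n|\le K$ and $|u_n|\le K$. On such a step, $|F(x_n)|\le C(s_n+\sigma)$, so Appendix A.2 applies for small $\sigma$.

Drop the index $n$, condition on the past, and write

$$
S=s^2A+\sigma^2I,\qquad \eta=\sigma/s,\qquad \mathcal D=H\bar\xi+sAS^{-1}F(x).
$$

The second term of $\mathcal D$ is bounded.

**Lemma 4.** *The following estimates hold on regular steps.*

*(a) For a bridge step with $s\ge\sigma\log N$,*

$$
sS^{-1/2}\,\mathbb E\mathcal D=N^{-2/m}V_x(u)+O(N^{-3/m}+s+\eta^2\log N).
$$

*(b) For a bridge step with $s<\sigma\log N$,*

$$
|\mathbb E\mathcal D|\le C\bigl(s+N^{-1/2}(\log N)^{m/2}\bigr).
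$$

*(c) For a linearized step with $s\le1/N$,*

$$
|\mathbb E\mathcal D|\le Cs\log^2N.
$$

*In all cases $\mathbb E|\mathcal D|^2\le C$. Moreover, $\mathbb E|\bar\xi|^2\le C$ in (a) and (b), and $\mathbb E|\bar\xi|^2\le C\log N$ in (c).*

*Proof of (a).* Whenever $s\ge\sigma$ we have $|a|\le C$, and hence $\phi(\mathcal T_\rho^0)\asymp\min(1,\rho^m)$. Lemma 2 then gives, uniformly in $\rho$,

$$
Q(\xi\mid\mathcal T_\rho)=\phi(\xi\mid\mathcal T_\rho^0)+O(s),\qquad Q(|\xi|^2\mid\mathcal T_\rho)\le C.\tag{A.3}
$$

By Proposition 1, $\mathbb E|\bar\xi|^2\le\widehat Q(|\xi|^2)\le C$.

Put $r=F(x+s\xi)/s$, $r^0=a+H\xi$ and $\psi_k(r)=\min(|r|,1)^k$. Under $\phi$, the variable $r^0$ has law $\mathcal N(a,A)$. Near zero its density is

$$
f_0\bigl(1+a^\top A^{-1}r^0+O(|r^0|^2)\bigr),\qquad f_0=\frac{e^{-a^\top A^{-1}a/2}}{(2\pi)^{m/2}\sqrt{\det A}}.
$$

Condition on $|r^0|\le\rho$, with $\rho\le1$. Then $r^0$ has mean $\rho^2A^{-1}a/(m+2)+O(\rho^3)$ and mean square $m\rho^2/(m+2)+O(\rho^3)$. Its third absolute moment is of order $\rho^3$. Hence

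$$
\Bigl|\phi(r^0\mid\mathcal T_\rho^0)-\tfrac1mA^{-1}a\,\phi(\psi_2(r^0)\mid\mathcal T_\rho^0)\Bigr|\le C\phi(\psi_3(r^0)\mid\mathcal T_\rho^0).
$$

This also holds for $\rho>1$, where the left side is bounded and the right side is bounded below.

To transfer the estimate to $Q$, note that

$$
Q(\psi_k(r)\mid\mathcal T_\rho)=\int_0^1k\varrho^{k-1}\Bigl(1-\frac{Q(\mathcal T_{\min(\varrho,\rho)})}{Q(\mathcal T_\rho)}\Bigr)d\varrho .
$$

By Lemma 2, this differs from its Gaussian counterpart by $O(s)$. Using (A.3) and integrating over the random tolerance, we obtain

$$
a+H\,\mathbb E\bar\xi=\tfrac1mA^{-1}a\,\widehat Q(\psi_2(r))+O\bigl(\widehat Q(\psi_3(r))+s\bigr).\tag{A.4}
$$

Let $r_{\min}$ be the sampled value of $r$ with least norm, and put $d_i=(|r_i|^2-|r_{\min}|^2)/(2\eta^2)$. Since $w_i\le e^{-d_i}$,

$$
\sum_iw_id_i\le-\sum_iw_i\log w_i\le\log N.
$$

For $k=2,3$, the function $\psi_k$ is Lipschitz in $|r|^2$. Therefore

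$$
\widehat Q(\psi_k(r))=\mathbb E\psi_k(r_{\min})+O(\eta^2\log N),\qquad
\mathbb E\psi_k(r_{\min})=\int_0^1k\rho^{k-1}\bigl(1-Q(\mathcal T_\rho)\bigr)^Nd\rho.
$$

Let $\omega_m$ be the volume of the unit ball in $\mathbb R^m$. For $\rho\le1$, Lemma 2 gives

$$
c\rho^m\le-\log\bigl(1-Q(\mathcal T_\rho)\bigr)=\omega_mf_0\rho^m\bigl(1+O(s+\rho)\bigr).\tag{A.5}
$$

Thus $(1-Q(\mathcal T_\rho))^N$ differs from $e^{-N\omega_mf_0\rho^m}$ by at most $CN\rho^m(s+\rho)e^{-cN\rho^m}$. Integration yields

$$
\mathbb E\psi_2(r_{\min})=\frac{\Gamma(1+2/m)}{(N\omega_mf_0)^{2/m}}+O(s+N^{-3/m}),\qquad \mathbb E\psi_3(r_{\min})=O(N^{-3/m}).
$$

Finally,

$$
\mathcal D=a+H\bar\xi+O(\eta^2),\qquad sS^{-1/2}=A^{-1/2}+O(\eta^2),\qquad u=A^{-1/2}a+O(\eta^2).
$$

Substituting into (A.4), with $\omega_m=\pi^{m/2}/\Gamma(1+m/2)$, proves (a).

*Proof of (b).* Write

$$
\ell=\int_0^\infty\mathbf 1_{\mathcal T_\rho}\,\eta^{-2}\rho\, e^{-\rho^2/(2\eta^2)}\,d\rho,
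$$

and define $\ell^0$ in the same way from $\mathcal T^0_\rho$. For the three functions $f$ of Lemma 2,

$$
|Q(f\ell)-\phi(f\ell^0)|\le Cs\min(1,\eta^m).
$$

Gaussian integration gives

$$
\phi(\ell^0)=\eta^m\det(A+\eta^2I)^{-1/2}e^{-|u|^2/2}\asymp\min(1,\eta^m).
$$

The normalized law $\ell^0\phi$ has mean $-sH^\top S^{-1}F(x)$ and covariance at most $I$. Hence

$$
P(\xi)=-sH^\top S^{-1}F(x)+O(s),\qquad P(|\xi|^2)\le C,\qquad Q(\ell)\ge c\min(1,\eta^m).
$$

We also have $\widehat Q(|\xi|^2)\le C$. For $s\ge\sigma$ this follows from (A.3), and for $s<\sigma$ it follows from $\widehat Q\le Q/Q(\ell)$. The Cauchy–Schwarz inequality and Proposition 1 now give

$$
|\widehat Q(\xi)-P(\xi)|\le C\bigl(NQ(\ell)\bigr)^{-1/2}.
$$

Since $\eta>1/\log N$, this proves (b).

*Proof of (c).* Uniformly in $j$, the quantities $m_j$, $H_j$ and $F(m_j)$ differ from $x$, $H$ and $F(x)$ by $O(s^2)$. Also $v=s^2+O(s^4)$, $S_j=S+O(s^4)$, and

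$$
\Sigma_j\preceq s^2I,\qquad H_j\Sigma_jH_j^\top=\sigma^2vH_jH_j^\top S_j^{-1}\preceq\sigma^2I.
$$

Let $W=1+\max_i|\zeta_i|$, so that $\mathbb EW^k\le C_k(\log N)^{k/2}$. For draw $i$ with label $j$, set $b_i=s^{-1}H_j\Sigma_j^{1/2}\zeta_i$ and $\xi_i=(Z_i-x)/s$. Then $\mathbb Eb_i=0$, and (3.3) gives

$$
|b_i|\le C\min(1,\sigma/s)|\zeta_i|,\qquad |\xi_i|\le CW,\qquad H\xi_i+sAS^{-1}F(x)=b_i+O(sW).
$$

The linearized misfit of $Z_i$ equals $\sigma^2S_j^{-1}F(m_j)+sb_i=O(\sigma W)$. By (A.1), the true misfit differs from it by $O(s^2W^2)$. With $\kappa=s^2W^3/\sigma$, it follows that $|\log g_i|\le C(\kappa+\kappa^2)$.

Consequently $\sum_i|w_i-1/N|\le C\kappa$, the case $\kappa\ge1$ being trivial. Multiplying by $\max_i|b_i|\le C\sigma W/s$ cancels $\sigma$, and we get

$$
\mathcal D=\frac1N\sum_ib_i+O(sW^4).
$$

Since $s\le1/N$, all the assertions for case (c) follow. ∎

### A.5 Proofs of Theorems 1 and 3

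**The misfit recursion.** Put $\vartheta_n=\Delta_n/(s_n+\sigma)$. For $n\ge n_*$ and small $\sigma$ we have $t_n\ge1/2$, so

$$
\vartheta_n\le4\theta,\qquad \sum_{n\ge n_*}\vartheta_n\le L+1,\qquad \sum_{n\ge n_*}\vartheta_n^2\to0.
$$

The matrices $S/(s+\sigma)^2$ stay in a compact set of positive definite matrices. Replacing $s$ by $s-\Delta$ therefore changes $S^{-1/2}$ by

$$
\Delta\,sAS^{-3/2}+O\bigl(\vartheta^2/(s+\sigma)\bigr).
$$

Replacing $A(x_n)$ by $A(x_{n+1})$ changes it by $O(\Delta|\bar\xi|/(s+\sigma))$. With (3.2) and (A.1), this gives, on regular steps,

$$
u_{n+1}=u_n+\Delta_nS^{-1/2}\mathcal D_n+O\bigl(\vartheta_n^2(1+|\mathcal D_n|)+\Delta_n(1+|\bar\xi_n|^2)\bigr).\tag{A.6}
$$

Let $\alpha_n=N^{-2/m}\Delta_n/s_n$ for bridge steps with $s_n\ge\sigma\log N$, and let $\alpha_n=0$ otherwise. By Lemma 4, on regular steps,

$$
u_{n+1}=u_n+\alpha_n\bigl(V_{x_n}(u_n)+O(N^{-1/m})\bigr)+\varepsilon_n,\tag{A.7}
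$$

where $\varepsilon_n$ has three parts. Summed over regular steps, they are bounded as follows.

- The martingale differences $\Delta_nS^{-1/2}(\mathcal D_n-\mathbb E\mathcal D_n)$ have total variance at most $C\sum\vartheta_n^2$.
- The remainders in (A.6) have total expected size at most $C(\sum\vartheta_n^2+s_*+N^{-1}\log N)$.
- The remaining drift errors from cases (a), (b) and (c) have total size at most

$$
C\Bigl(s_*+\frac1{\log N}+\frac{(\log N)^{m/2}\log(1+\log N)}{\sqrt N}+\frac{\log^2N}N\Bigr).
$$

For the last bound we used

$$
\sum_{s_n\ge\sigma\log N}\frac{\Delta_n\sigma^2}{s_n^3}\le\frac C{\log^2N},\qquad \sum_{s_n<\sigma\log N}\vartheta_n\le\log(1+\log N).
$$

All three bounds tend to zero. Let $q_n$ be bounded vectors that are determined before step $n$ and vanish off regular steps. Doob's inequality gives

$$
\max_k\Bigl|\sum_{n_*\le n<k}q_n\cdot\varepsilon_n\Bigr|\to0\quad\text{in probability}.\tag{A.8}
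$$

By Lemma 4, the total displacement of $x_n$ over regular steps also tends to zero in $L^1$.

**Theorem 3 and the case $\tau=0$.** Suppose that $\sum_{n_*\le n<k}\alpha_n\to0$ for some deterministic indices $k$. Start on the event $|x_{n_*}|,|u_{n_*}|\le K-1$, and stop at $k$ or at the first nonregular step. By (A.7) and (A.8), the pair $(x_n,u_n)$ moves by $o_{\mathbb P}(1)$ up to this time. With probability tending to one, no step before $k$ is therefore nonregular. Lemma 3 and $K\to\infty$ give

$$
(x_k,u_k)\Rightarrow\pi_0\otimes\mathcal N(0,I_m).\tag{A.9}
$$

Let $n_1$ be the first index with $s_{n_1}\le1/N$. Then

$$
\sum_{n_*\le n<n_1}\alpha_n\le N^{-2/m}\log(2N)\to0,
$$

so (A.9) always holds with $k=n_1$. For the switched flow, $\alpha_n=0$ from $n_1$ on. We may then take $k=T$, which proves Theorem 3.

For the bridge flow,

$$
\sum_{n\ge n_1}\alpha_n=(1+o(1))\,N^{-2/m}\log^+\frac1{\sigma N\log N}+o(1)\to\tau.
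$$

If $\tau=0$, we may again take $k=T$.

**The case $\tau>0$.** Now $N\le CL^{m/2}$. We first need two bounds that remain valid when $u_n$ is large.

If $|x_n|\le K$, the density of $\xi$ is at most $C\phi$. Hence $\mathbb E|\bar\xi_n|\le C\sqrt{\log N}$. Since $\sum_{n\ge n_1}\Delta_n\le1/N$, stopping at radius $K$ shows that

$$
\max_{n\ge n_1}|x_n-x_{n_1}|=o_{\mathbb P}(1).
$$

Next, the Lipschitz bounds on $F$ and $A$ give, on every late step,

$$
|u_{n+1}-u_n|\le C\vartheta_n(1+|\bar\xi_n|)(1+|u_n|).
$$

Fix $\epsilon>0$. By Markov's inequality and a union bound, the probability that some step has both $|x_n|\le K$ and $\vartheta_n|\bar\xi_n|>\epsilon$ is at most

$$
C_\epsilon N\sum_n\vartheta_n^{m+2}\le C_\epsilon L^{m/2+1}\theta^{m+1}\to0.
$$

Thus, uniformly in $n\ge n_1$,

$$
|u_{n+1}-u_n|\le o_{\mathbb P}(1)\,(1+|u_n|).\tag{A.10}
$$

Put $\tau_n=\sum_{n_1\le k<n}\alpha_k$ and $\bar u_n=U_{\tau_n}(x_{n_1},u_{n_1})$. Take $K\ge4$ and work on the event

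$$
|x_{n_1}|\le K-1,\qquad 1/K\le|u_{n_1}|\le K-2.
$$

Its limiting probability tends to one as $K\to\infty$. On this event, the ODE reaches radius $K-1$ within a time bounded in terms of $K$. Since $\max_n\alpha_n\to0$, Grönwall's inequality applied to (A.7) and (A.8) gives

$$
u_n-\bar u_n=o_{\mathbb P}(1)\quad\text{uniformly while }|\bar u_n|\le K-1.
$$

If $|\bar u_T|\le K-1$, this determines $u_T$. Otherwise $|u_n|\ge K-2$ at some index, with probability tending to one. We claim that $|u_n|$ then stays at least $K-3$.

Suppose that it first falls below $K-3$ at a later index $k'$. Let $k<k'$ be the last index with $|u_k|\ge K-2$. By (A.10), $|u_k|\le K$. All steps from $k$ to $k'-1$ are therefore regular and have $|u_n|\ge1$.

Since $u\cdot V_x(u)\ge c|u|^2$, the drift in (A.7) points outward on these steps for large $N$. Apply (A.8) with $q_n=u_n$ on regular steps. It gives

$$
|u_{k'}|^2\ge|u_k|^2+2\sum_{k\le n<k'}u_n\cdot\varepsilon_n\ge(K-2)^2-o_{\mathbb P}(1).
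$$

This is a contradiction outside an event of vanishing probability.

Thus either $u_T-\bar u_T=o_{\mathbb P}(1)$, or both have norm at least $K-3$. Letting $K\to\infty$, their distance in the compactification tends to zero in probability.

The map $(x,u,\tau)\mapsto U_\tau(x,u)$ is continuous into the compactification for $u\ne0$ and $\tau\in[0,\infty]$. This follows from continuous dependence before blow-up and the monotonicity of $|U_\tau|$. The limit law now follows from (A.9) with $k=n_1$.

For $\tau>0$ we have $|U_\tau(X,G)|>|G|$ almost surely, so calibration fails. Passing to subsequences gives the equivalence in Theorem 1. ∎

**Proof of Corollary 1.** Calibration follows from Theorem 1. The steps with $\sigma N^{2/m}\le s_n\le1/N$ make up a fraction $1-o(1)$ of the graded grid. By the argument for (A.9), they are all regular with probability arbitrarily close to one when $K$ is large.

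On such a step, (A.5) shows that the points $N\omega_mf_0|r_i|^m$ converge to a unit-rate Poisson process, uniformly in the state. The gap between the two smallest values of $|r_i|^2$ is therefore of order $N^{-2/m}$ in probability. Since $\eta^2\le N^{-4/m}$,

$$
1-\max_iw_i\le N\exp\bigl(-\text{gap}/(2\eta^2)\bigr)\to0
$$

in probability, uniformly over these steps. Taking expectations and averaging over $n$ completes the proof. ∎

### A.6 Proof of Theorem 2

Condition on $z_0$. Put $\beta=(\sigma^2\log NT)^{1/8}\to0$ and $s_\dagger=\sigma/\beta\to0$. By a union bound, with probability tending to one, all $NT$ Gaussian variables in (3.3) satisfy $\sigma|\zeta|\le\beta^2$. We work on this event.

If $m_j>0$, then (3.3) becomes

$$
Z=y+\frac{\sigma^2}{v+\sigma^2}(m_j-y)+\sqrt{\frac{v\sigma^2}{v+\sigma^2}}\;\zeta.\tag{A.11}
$$

In case (ii), the same formula holds at $m_j=0$, and it holds with $-y$ in place of $y$ when $m_j<0$.

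**Steps with $s_n\ge s_\dagger$.** Here $\sigma^2/v\le C\beta^2$. By (3.1), $z_n$ is a convex combination of $z_0$ and earlier endpoints. Also $|m_j|\le C(1+|z_n|)$. As long as (A.11) or its mirror image applies, induction shows that every endpoint equals $\pm y+O(\beta^2)$, with the sign of its $m_j$.

Let $\lambda_n=t_n/(1-t_n)$ and $\tilde z_n=z_n/(1-t_n)$. Then

$$
\tilde z_{n+1}=\tilde z_n+(\lambda_{n+1}-\lambda_n)\widehat\mu_n,\qquad
\operatorname{sign}m_j=\operatorname{sign}(\mu_j+c_\gamma\lambda_n\tilde z_n).
$$

While all earlier signs are positive, $\tilde z_n=z_0+\lambda_n(y+O(\beta^2))$. The next sign is then that of

$$
\mu_j+c_\gamma z_0\lambda_n+c_\gamma\bigl(y+O(\beta^2)\bigr)\lambda_n^2.\tag{A.12}
$$

If $z_0>-2\sqrt{\mu_-y/c_\gamma}$, this is positive for all $\lambda_n\ge0$ once $\beta$ is small. Hence $x_n=y+o(1)$ at the first index with $s_n<s_\dagger$.

In case (ii), suppose instead that $z_0<-2\sqrt{\mu y}$. Then (A.12) is negative on a fixed interval of $\lambda$. The mesh tends to zero, so the sign becomes negative at a bounded value of $\lambda_n$. From then on, $\tilde z_n$ is negative and decreasing, and the sign stays negative. Hence $x_n=-y+o(1)$ at the first index with $s_n<s_\dagger$.

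**Steps with $s_n<s_\dagger$.** If $|x_n-y|\le y/2$, then $m_j=x_n+O(s_n^2)>0$. Equations (A.11) and (3.2) give

$$
|x_{n+1}-y|\le|x_n-y|+\Delta_n\bigl(Cs_n+\beta^2/\sigma\bigr).
$$

These increments sum to at most $Cs_\dagger^2+\beta=o(1)$. A trajectory that enters this phase at $y+o(1)$ therefore ends at $y+o(1)$, which proves (i). The same argument near $-y$ gives the limit in (ii).

The strict inequality in (ii) follows from

$$
\Phi(-2\sqrt{\mu y})\le\tfrac12e^{-2\mu y}<\frac1{1+e^{2\mu y}}.
$$

Finally, in both phases of case (ii), every endpoint lies on the same side of zero as its linearization point. The linearization is exact there, so every $g$ equals one. ∎
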